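# Separated Bandwidths as the Worst Case: Exact Ride-Through Limits of a Weak-Grid Inverter with First-Order PLL and DC-Link Voltage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a grid-following inverter, the phase-locked loop (PLL) and the DC-link voltage control (DVC) interact strongly after large disturbances. Existing reduced models describe this interaction when one loop is much faster than the other. This paper determines ride-through limits that hold at every bandwidth ratio. The system is one inverter on a lossless grid, with a first-order PLL, a proportional-integral DVC, zero reactive current and no limiters. An exact energy function is constructed for the coupled loops. For power increases, sustained sags and line trips that leave a short-circuit ratio (SCR) above 2, an infinitely fast PLL is proved to be the worst case, and an equal-area condition is necessary and sufficient for ride-through with all gains. For 2 < SCR ≤ 3 and a DVC designed to be at least critically damped, a phase jump that increases the PLL angle is survived at every bandwidth ratio if and only if it is at most arccos(2/SCR). This is the limit of an infinitely slow PLL. Disturbances strictly inside these limits are still survived with a sufficiently small PLL integral gain, uniformly in the bandwidth ratio.

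## I. Introduction

Wind and solar plants are mostly connected through grid-following (GFL) inverters, and many of them operate in weak grids. Whether such an inverter survives a large disturbance depends on how its control loops are tuned. A planner often does not know this tuning, so limits that hold for all bandwidths are of direct use.

The large-signal behavior of a PLL with fixed current reference is well understood, through phase portraits [1] and Lyapunov functions [2], [3]. Reference [4] gives an energy function for any single proportional-integral (PI) loop acting through an integrator on a static nonlinearity. Reference [5] treats networks with first-order PLLs. In these works, the current of a GFL inverter is not driven by a DVC.

Zhang *et al.* [6] showed that the DVC can make a GFL inverter much less stable than its PLL alone suggests. Their bandwidth separation method gives one reduced model for a fast PLL and another for a fast DVC. It predicts that the first configuration is vulnerable to power steps and the second to phase jumps. The justification is asymptotic, so it gives no guarantee at a prescribed bandwidth ratio. Sum-of-squares programming has since been applied to the unreduced model [7], giving numerical inner estimates of the region of attraction (ROA) for given parameter values.

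The open question is whether loops of comparable speed can behave worse than both separated limits. For the model and disturbances of Section II, this paper proves the following.

1. The coupled loops have an explicit energy function that does not depend on the bandwidth ratio (Lemma 1).
2. A loading step that the fast-PLL model survives is survived at every ratio, for any DVC damping and any SCR > 2 (Theorem 1).
3. An angle-increasing phase jump that the fast-DVC model survives is survived at every ratio, for 2 < SCR ≤ 3 and a DVC that is at least critically damped by design (Theorem 2).

Both limits are sharp, and both account for all later swings. In this setting, the reduced models of [6] therefore give the exact worst case over all bandwidth ratios. Section III-C treats a small PLL integral gain. It also shows that the corresponding statement for the bandwidth of terminal voltage control (TVC) is false.

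## II. Model and Energy Function

### A. Modelling of the inverter and the disturbances

The model is that of [6] with zero grid resistance and $i_q=0$. The PLL is first order, as in [5], and the grid reactance is evaluated at nominal frequency. The two PLL terms omitted in this way are restored in Section III-C. With the DC-link energy surplus $E_{dc}=C_{dc}(v_{dc}^2-V_{dc,\rm ref}^2)/2\omega_s$ and the output power $p=U_gi_d\cos\delta$,

$$
\frac{d\delta}{dt}=\omega_{\rm pll}(X_gi_d-U_g\sin\delta),\qquad
\frac{di_d}{dt}=\omega_{\rm dvc}(P_{in}-p)+\zeta_{\rm dvc}\omega_{\rm dvc}^2E_{dc},\qquad
\frac{dE_{dc}}{dt}=P_{in}-p .
$$

Measure time in units of $1/\omega_n$, where $\omega_n=\omega_{\rm dvc}\sqrt{\zeta_{\rm dvc}U_g}$. Using post-disturbance parameters, set

$$
i=\frac{X_gi_d}{U_g},\quad w=\frac{\omega_nX_gE_{dc}}{U_g^2},\quad P=\frac{X_gP_{in}}{U_g^2}=\frac1{\rm SCR},\quad \kappa=\sqrt{\frac{U_g}{\zeta_{\rm dvc}}},\quad a=\kappa\frac{\omega_{\rm pll}}{\omega_{\rm dvc}} .
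$$

Write $u=\sin\delta$ and $c=\cos\delta$. The model becomes

$$
\dot\delta=ae,\qquad \dot i=\kappa m+w,\qquad \dot w=m,\qquad\text{where } e=i-u,\quad m=P-ic. \tag{1}
$$

The critically damped DVC design of [6] has $\kappa=2$ at $U_g=1$.

Throughout, $0<P<1/2$. Define

$$
\delta_s=\tfrac12\arcsin 2P,\quad \delta_u=\tfrac\pi2-\delta_s,\quad S=\sin\delta_s,\quad C=\cos\delta_s,\quad D=C-S .
$$

Then $P=SC$ and $D^2=1-2P$. For $0\le\delta<\pi/2$ there are two equilibria: the stable equilibrium point (SEP) $(\delta_s,S,0)$ and the unstable equilibrium point (UEP) $(\delta_u,C,0)$. A solution *rides through* if it converges to the SEP with $|\delta|<\pi$ throughout. It *slips* if $\delta$ reaches $\pi$.

Two disturbances are considered, each starting from a stable steady state.

- A **loading step** is a permanent increase of $P_{in}\ge0$, decrease of $U_g$, increase of $X_g$, or combination of these. Since $\delta$ and $i_d$ are continuous, the initial state is $(\delta_0,i_0,0)$ with
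$$
0\le\delta_0<\delta_s,\qquad \sin\delta_0\le i_0\le P/\cos\delta_0<S .
$$
- A **phase jump** of size $\psi\in(0,\pi-\delta_s)$ gives the initial state $(\delta_s+\psi,S,0)$.

### B. The two separated models

As $a\to\infty$, system (1) reduces to the fast-PLL model

$$
\dot i=\kappa m_\infty(i)+w,\qquad \dot w=m_\infty(i),\qquad m_\infty(i)=P-i\sqrt{1-i^2},\qquad |i|<1. \tag{2}
$$

As $a\to0$, it reduces to the fast-DVC model

$$
\dot\delta=a\,d(\delta)/c,\qquad d(\delta)=P-uc,\qquad |\delta|<\pi/2, \tag{3}
$$

whose ROA is $\delta<\delta_u$. These are the reductions of [6]. Note that $m=d-ce$.

Tikhonov's theorem [8, Ch. 11] is used in the following form. Suppose the reduced solution exists on a compact interval of slow time. Suppose also that the equilibrium of the fast subsystem is uniformly exponentially stable along it and attracts the initial fast state. Then, at each positive slow time in the interval, the full solution converges to the reduced one, with the fast state at its equilibrium. The fast equilibria are $\delta=\arcsin i$ for (2) and $(i,w)=(P/c,0)$ for (3).

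### C. An energy function for all bandwidths

Define

$$
V=\frac{w^2}2+\frac{i^2c}{2}-Pi+\frac12\int_0^\delta\sin^3\sigma\,d\sigma,\qquad
F(i)=-\int_0^i m_\infty=\frac{1-(1-i^2)^{3/2}}3-Pi .
$$

Differentiation along (1) gives

$$
\dot V=-\kappa m^2-\tfrac a2\,u(i+u)\,e^2 . \tag{4}
$$

Hence $\dot V\le-\kappa m^2$ on $\mathcal Q=\{0\le\delta<\pi/2,\ i\ge0\}$. On $\mathcal Q$ one also has

$$
V=\frac{w^2}2+\frac{m^2}{2c}+\Phi(\delta),\qquad \Phi'(\delta)=\frac{u(u^2c^2-P^2)}{2c^2}. \tag{5}
$$

The minimum of $\Phi$ on $[0,\delta_u]$ is $\Phi(\delta_s)=F(S)<0$, and $\Phi(\delta_u)=F(C)=F(S)+D^3/3$.

When $e=0$, $V$ equals $w^2/2+F(i)$. This is the single-loop energy function of [4] applied to (2), along which its derivative is $-\kappa m_\infty^2$.

**Lemma 1.** Let $a,\kappa>0$.

(a) A solution that stays in $\mathcal Q$ with $\sup\delta<\pi/2$ converges to the SEP or the UEP.

(b) A solution that starts in $\mathcal Q$ with $V<\kappa^2P^2/2$ stays in $\mathcal Q$ as long as $\delta<\pi/2$. If it also starts with $\delta<\delta_u$ and $V<F(C)$, it rides through.

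*Proof.* (a) The solution is bounded by (5). By LaSalle's invariance principle [8, Ch. 4], $m\equiv0$ on its limit set. There $w$ is constant and $\dot i=w$, so boundedness forces $w=0$. Then $i$ is constant, and so is $\delta$ because $ic=P$. The limit set is connected, so it is a single equilibrium.

(b) At $i=0$ we have $w^2/2\le V$, so $\dot i=\kappa P+w>0$. At $\delta=0$ we have $\dot\delta=ai\ge0$. This proves the first claim. If $V<F(C)$, then (5) keeps $\delta<\delta_u$ and excludes the UEP as a limit, so (a) applies. ∎

One more family of functions is needed. For a constant current $j$, let

$$
Z_j=\frac{w^2}2+\frac c2(i^2-j^2)-P(i-j),\qquad \dot Z_j=-\kappa m^2-\tfrac a2\,u(i^2-j^2)\,e. \tag{6}
$$

When $i=j$, $Z_j=w^2/2$. When $\delta=\arcsin j$, $Z_j=V-F(j)$.

## III. Control Loop Analysis at Arbitrary Bandwidths

### A. Loading steps: the worst case is $\omega_{\rm pll}\gg\omega_{\rm dvc}$

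**Theorem 1.** Let $0<P<1/2$, and consider a loading step with initial state $(\delta_0,i_0,0)$.

(a) Fix $\kappa>0$. If the solution of (2) from $(i_0,0)$ converges to $(S,0)$, then (1) rides through for every $a>0$.

(b) If that solution of (2) reaches $i>C$, then (1) slips for all sufficiently large $a$.

(c) System (1) rides through for all $a>0$ and all $\kappa>0$ if and only if

$$
\int_{i_0}^{C}\Big(i\sqrt{1-i^2}-P\Big)\,di\ \ge\ 0. \tag{7}
$$

Parts (a) and (b) leave out only the borderline case in which the reduced solution tends to the saddle $(C,0)$.

*Proof of (a).* **Step 1: a comparison arc.** The ROA of (2) is open, so it contains a point $(i_-,0)$ with $i_-<i_0$. Along the reduced solution from this point, $\dot i>0$ initially. It has a first zero, since otherwise $i<S$ for all time and $w$ would increase away from $0$.

For $t>0$ up to and including this zero, $w>0$. Indeed, a first return to $w=0$ would have $m_\infty\le0\le\dot i=\kappa m_\infty$ and would be an equilibrium. At the turning point $i_+$ we thus have $m_\infty=-w/\kappa<0$, so $S<i_+<C$.

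The arc is a graph $w=W(i)$ over $[i_-,i_+]$. In the interior,

$$
W'=\frac{m_\infty}{\kappa m_\infty+W},\qquad 1-\kappa W'=\frac{W}{\kappa m_\infty+W}>0 .
$$

Its energy $E(i)=W(i)^2/2+F(i)$ is decreasing in $i$.

Now follow the solution of (1) up to the first time, if any, at which $i=i_+$. Until then $\delta\le\arcsin i_+$.

**Step 2: $i>i_0$ for $t>0$.** First, $m>0$ for small $t>0$. This is clear if $m(0)>0$. If $m(0)=0$, then $i_0>0$ and $e(0)>0$, and the last term of

$$
\dot m=-c(\kappa m+w)+aiue \tag{8}
$$

is positive for small $t>0$. In both cases $i>i_0$ for small $t>0$.

Let $Y=Z_{i_0}$ where $u\le i_0$, and $Y=V-F(i_0)$ where $u\ge i_0$. This function is $C^1$ and vanishes at the initial state. While $i\ge i_0$ we have $\delta\ge0$, so (4) and (6) give $\dot Y\le-\kappa m^2$. Hence $Y<0$ for $t>0$. However, $Y\ge w^2/2$ whenever $i=i_0$, because $\partial V/\partial\delta=u(u^2-i^2)/2$. So $i$ cannot return to $i_0$.

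**Step 3: induction over the swings.** The function $e(t)$ is analytic and not identically zero, so its zeros are isolated. The condition

$$
i<i_+,\qquad |w|<W(i) \tag{9}
$$

holds at $t=0$. Suppose it holds at $t_0$, where $t_0=0$ or $e(t_0)=0$. Let $t_1\le\infty$ be the next zero of $e$. We show that $i<i_+$ up to $t_1$, and that (9) holds at $t_1$ if $t_1$ is finite.

*Rising swing ($e>0$).* The first swing is of this type. Since $0\le u\le i$, we have $m\le m_\infty(i)$. The gap $g=w-W(i)$ therefore satisfies

$$
\dot g=(1-\kappa W')m-W'w\ \le\ -W'g .
$$

As $W'<1/\kappa$, this gives $g(t)\le g(t_0)\exp(-(t-t_0)/\kappa)<0$. At $i=i_+$ we would have $\dot i\le\kappa m_\infty+W+g=g<0$, so $i_+$ is not reached.

Suppose $t_1<\infty$, and put $j=i(t_1)=u(t_1)>0$. Then $i(t_0)\le j$, by Step 2 if $t_0=0$ and because $u$ increases otherwise. Just before $t_1$,

$$
i-j=e-\int_t^{t_1}ace\,dt=e\,(1+o(1))>0 .
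$$

So there is a last time $t'\in[t_0,t_1)$ with $i(t')=j$. On $[t',t_1]$ the function $Z_j$ is nonincreasing, and hence $|w(t_1)|\le|w(t')|$.

If $w(t')\ge0$ or $w(t_1)\ge0$, then (9) at $t_1$ follows from $g<0$. If both were negative, then $\dot i(t')\ge0$ and $\dot i(t_1)=\dot e(t_1)\le0$ would give

$$
\kappa m(t_1)\le|w(t_1)|\le|w(t')|\le\kappa m(t').
$$

This is impossible, since $m=P-jc$ at both times and $c$ has strictly decreased.

*Falling swing ($e<0$).* Here $e(t_0)=0$ and $i\le u\le i(t_0)<i_+$. At a zero of $e$, the second part of (9) reads $V<E(i)$. It is inherited at $t_1$ because

$$
V(t_1)\le V(t_0)<E(i(t_0))\le E(i(t_1)).
$$

Thus $i_0\le i<i_+<C$ and $0\le\delta\le\arcsin i_+$ for all time. Lemma 1(a) gives convergence to the SEP.

*Proof of (b).* The reduced solution first crosses $i=C$ with $w>0$. Apply Tikhonov's theorem slightly after this crossing. For large $a$, the solution of (1) reaches a state with

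$$
\delta_1\le\delta<\pi/2,\qquad i\ge\sin\delta_1,\qquad m>0,\qquad 0<w\le w_1,
$$

where $\delta_1>\delta_u$ and $w_1$ do not depend on $a$.

While $m>0$ and $\delta<\pi$, both $i$ and $w$ increase, $\delta\ge\delta_1$, and $w\le w_1+i/\kappa$. At a first zero of $m$ we would have $c>0$ and $e=d/c\ge d(\delta_1)>0$. Then (8) gives

$$
\dot m\ge-w_1-i/\kappa+a\,i\,C\,d(\delta_1),
$$

which is positive for large $a$ because $i\ge C$. This is a contradiction. So $i$ grows at least linearly until $\delta$ reaches $\pi$, which happens in finite time.

*Proof of (c).* Condition (7) says $F(i_0)\le F(C)$. If it holds, the energy $w^2/2+F(i)$ of (2) falls strictly below $F(i_0)$ at once. This confines $i$ to $(i_0,C)$ and, by LaSalle's principle, forces convergence to $(S,0)$ for every $\kappa>0$. Then (a) applies.

If (7) fails, the energy-conserving solution of (2) with $\kappa=0$ passes $i=C$. So does the solution with small $\kappa>0$, and (b) applies. ∎

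### B. Phase jumps: the worst case is $\omega_{\rm dvc}\gg\omega_{\rm pll}$

**Theorem 2.** Let $2<{\rm SCR}\le3$ and $\kappa\ge2$. System (1) rides through a phase jump of size $\psi$ for every $a>0$ if and only if

$$
\psi\ \le\ \delta_u-\delta_s=\arccos\frac{2}{\rm SCR}. \tag{10}
$$

If (10) fails, the solution slips for all sufficiently small $a$.

Lemma 1 does not give this result, because the limiting jump has energy $F(C)+SD^2/2$, which exceeds that of the UEP. The proof uses a combination of the PLL angle and the DC-link energy whose derivative depends on $\delta$ alone:

$$
\theta=u+aw,\qquad \dot\theta=a\,d(\delta). \tag{11}
$$

*Proof of necessity.* Consider the open set $\mathcal E=\{0<\delta<\pi,\ i>2,\ Z_2<0\}$. By (6), $Z_2$ is nonincreasing there, so $i$ cannot fall to $2$. Hence $\dot\delta>a$, and every solution that enters $\mathcal E$ slips.

Let $\delta_0=\delta_s+\psi>\delta_u$. If $\delta_0<\pi/2$, the solution of (3) reaches an angle with $P/c>2$. The state $(\delta,P/c,0)$ lies in $\mathcal E$, since there $Z_2=-c(i-2)^2/2$. By Tikhonov's theorem, (1) enters $\mathcal E$ for small $a$.

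If $\delta_0\ge\pi/2$, the solution with $a=0$ has $m\ge P$, so $i\to\infty$ and $Z_2\to-\infty$. By continuous dependence, (1) again enters $\mathcal E$ for small $a$.

*Proof of sufficiency.* Let $\delta_s<\delta_0\le\delta_u$. Since $V(\delta,S,0)$ increases on $[\delta_s,\delta_u]$ and $D^2\le1/3$,

$$
V(0)\le F(S)+\frac{D^3}3+\frac{SD^2}2\le F(S)+\frac{CD^2}2<\frac16<\frac{\kappa^2P^2}2 . \tag{12}
$$

By Lemma 1(b), the solution stays in $\mathcal Q$, with $V\le V(0)$, as long as $\delta<\pi/2$.

Put $y=u-C$ and $\chi=(\delta+\delta_u)/2$. The sum-to-product formulas give

$$
d=ky,\qquad k(\delta)=C\tan\chi-c,\qquad \tan\chi=\frac{C+u}{c+S}.
$$

The function $k$ is increasing, with $k(\delta_s)=0$ and $k_u:=k(\delta_u)=D(C+S)/S$. Two bandwidth ranges are treated separately.

**1) Bandwidth range $a\kappa\ge 8S/5$.** The quantities

$$
z_1=i-S,\qquad z_2=u-S,\qquad z_3=C-\theta,\qquad z_4=\tfrac\kappa2w-e
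$$

are nonnegative at $t=0$ and satisfy

$$
\begin{aligned}
\dot z_1&=-\kappa cz_1+\kappa S\tfrac{u+S}{C+c}z_2+w,\\
\dot z_2&=ac(z_1-z_2),\\
\dot z_3&=ak(z_3+aw),\\
\dot z_4&=-\big(a+\tfrac\kappa2\big)cz_4+\tfrac\kappa2kz_3+\Big[\tfrac{\kappa^2}4c+\tfrac{a\kappa}2C\tan\chi-1\Big]w .
\end{aligned}
$$

Since $m(0)>0$, we have $w>0$ on a maximal interval $(0,t_1)$. On this interval, the first two equations keep $z_1,z_2\ge0$, so $k\ge0$. The third then makes $z_3$ positive and nondecreasing, so $S\le u\le\theta<C$. The bracket in the fourth equation is nonnegative by (A1) in Appendix A. Hence $z_4\ge0$.

If $t_1=\infty$, the solution converges to an equilibrium with $\theta<C$, which is the SEP. Otherwise, at $t_1$ we have $w=0$, $m\le0$ and $e\le0$, that is, $P/c\le i\le u$. Since $V$ increases with $i$ for $i\ge P/c$,

$$
V(t_1)\le V(\delta,u,0)=F(u)<F(C),
$$

and Lemma 1(b) applies.

**2) Bandwidth range $a\kappa\le 8S/5$.** Here $\delta$ may oscillate across $\delta_u$, so a barrier through the UEP is needed. With $A=a+\kappa$, $\phi=\delta-\delta_u$, $\vartheta=\theta-C$ and $v=\dot\delta$, system (1) reads

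$$
\dot v=-Acv+\vartheta-y+a\kappa d,\qquad \dot\vartheta=ad .
$$

Let $\lambda_0$ be the unstable eigenvalue of the UEP, that is, the positive root of

$$
\lambda_0(\lambda_0^2/S+A\lambda_0+1)=ak_u(1+\kappa\lambda_0). \tag{13}
$$

Define

$$
\ell=\frac{aD}A,\qquad b=\frac{2\lambda_0}{aD},\qquad \rho=\max\Big\{0,\ 1+\frac y\ell,\ 1+\frac{2y}\ell\Big\},\qquad \lambda(\delta)=\lambda_0\rho .
$$

Then $\lambda'\le bAc$ almost everywhere, with equality for $\phi>0$. Further, let

$$
M=\int_{\delta_u}^\delta(\lambda^2+Ac\lambda)\,d\delta,\qquad N=\lambda(M+y)-a(1+\kappa\lambda)d .
$$

Appendix A proves that

$$
A\lambda_0<2,\qquad \frac1b<\frac{2\delta_s}3,\qquad N>0\ \text{ for }\ \delta_s<\delta\le\delta_u+\frac1b,\ \ \delta\ne\delta_u . \tag{14}
$$

In particular $\delta_u+1/b<\pi/2$. The barrier is $B=L+bJ$, where

$$
L=\vartheta+\lambda v+M,\qquad J=\frac{v^2}2-\phi\vartheta+\int_{\delta_u}^\delta(y-a\kappa d)\,d\delta .
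$$

Both $B$ and $J$ vanish at the UEP. Direct differentiation gives, almost everywhere,

$$
\dot L=\lambda L-N+\lambda'v^2,\qquad \dot J=-Acv^2-a\phi d .
$$

For $\delta_s\le\delta<\pi/2$ we have $\phi d\ge0$. In this range $J$ is therefore nonincreasing, and

$$
\dot B\le\lambda B-N\qquad\text{whenever } J\ge0. \tag{15}
$$

**Step 1: $B(0)\le0$.** Initially $\vartheta=y\le0$ and $-aD\le v<0$. Consequently $J\le v^2/2$ and $bv^2/2\le\lambda_0|v|$. Also,

$$
y\le-(1-\rho)\ell,\qquad M\le-\tfrac12A\lambda_0\ell(1-\rho^2)\le-\tfrac12A\lambda_0\ell(1-\rho).
$$

Using $|v|\le A\ell$ and (14),

$$
B(0)\le y+M+\lambda_0(1-\rho)|v|\le(1-\rho)\,\ell\,\big(\tfrac12A\lambda_0-1\big)\le0 .
$$

**Step 2: excursions beyond $\delta_u$.** For $0<\phi\le1/b$,

$$
(1-b\phi)J+\phi B=J+\phi L=\tfrac12(v+\lambda\phi)^2+\Pi(\delta),
$$

where $\Pi=\phi M-\tfrac12\lambda^2\phi^2+\int_{\delta_u}^\delta(y-a\kappa d)\,d\delta$. We have $\Pi(\delta_u)=0$ and

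$$
\Pi'=(M+y-a\kappa d)+Ac\lambda\phi(1-b\phi)>0,
$$

because $\lambda(M+y-a\kappa d)=N+ad>0$. Hence

$$
B\le0\ \text{ and }\ 0<\phi\le1/b\quad\Longrightarrow\quad \phi<1/b\ \text{ and }\ J>0. \tag{16}
$$

**Step 3: the solution leaves the UEP on the stable side.** Let $T\le\infty$ be the first time at which $\delta=\delta_s$. Let $t_1$ be the first time at which $J\le0$ or $\phi=1/b$, and set $t_1=T$ if there is none before $T$. By Step 1, (14) and (15), $B$ is negative and nonincreasing for $0<t\le t_1$.

Suppose $t_1<T$. Then (16) gives $\phi(t_1)\le0$, and so $J(t_1)\le0$. If $\phi(t_1)=0$, then $v=0$, so $t_1>0$ and $\dot v=\vartheta=B<0$. In either case $\phi<0$ just after $t_1$, and $J$ becomes strictly negative. Since $J\ge0$ at $\phi=0$, we keep $\phi<0$ and $J<0$ on $(t_1,T)$.

Thus $\phi<1/b$ before $T$. If $T=\infty$, one of $B$ and $J$ is eventually negative and nonincreasing. The limit given by Lemma 1(a) is then not the UEP, so it is the SEP.

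**Step 4: no later swing escapes.** Suppose $T<\infty$. For $0\le\delta\le\delta_u$, (5) and (12) give $w^2\le CD^2$. Since $a\le4S/5$ and $S^2C=PS<0.36$, this implies

$$
|\theta-u|=a|w|<D/2 .
$$

Let $\theta_*=(S+C)/2$, so that $\theta(T)<\theta_*$. While $\theta\le\theta_*$, the variable $u$ cannot reach $C$. At $\theta=\theta_*$ we would have $S<u<C$, and so $\dot\theta<0$ by (11). Hence $\theta<\theta_*$ and $\delta<\delta_u$ for all $t\ge T$. Lemma 1(a) gives convergence to the SEP. ∎

### C. Impact of the PLL integrator and of the TVC loop

The PLL of [6] also contains an integrator and a frequency-dependent reactance term. Their relative sizes are

$$
\varepsilon_1=\frac{k_{i,\rm pll}}{\omega_{\rm pll}^2U_g},\qquad \varepsilon_2=\frac{\omega_{\rm pll}U_g}{\omega_s}.
$$

With both terms included, the first equation of (1) is replaced by

$$
\dot\delta=a(e+n),\qquad n=\xi+\varepsilon_2\,i\,(e+n),\qquad \dot\xi=\varepsilon_1(\dot\delta-a\xi),\qquad \xi(0)=0. \tag{17}
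$$

**Theorem 3.** Fix $P$, $\kappa$ and a disturbance that satisfies the hypothesis of Theorem 1(a), or the hypotheses of Theorem 2 with strict inequality in (10). There is an $\varepsilon_0>0$ such that the fourth-order model with (17) rides through for all $a>0$ and all $\varepsilon_1,\varepsilon_2\in[0,\varepsilon_0]$.

The proof is in Appendix B. The constant $\varepsilon_0$ is independent of the bandwidth ratio, but it is not computed.

The worst-case property does not extend to the TVC bandwidth. Add the droop TVC of [6], with its reference chosen so that $i_q=0$ at the SEP. Put $\nu=\omega_{\rm tvc}(1+k_vX_g)/\omega_n$ and $\gamma=k_vX_g/(1+k_vX_g)$. With an infinitely fast PLL, the characteristic polynomial at this operating point is

$$
s^2(s+\nu)+\frac{\kappa s+1}{C}\Big[(C^2-S^2)(s+\nu)+\gamma S^2\nu\Big].
$$

For each $P<1/2$, Routh's test shows stability for both small and large $\nu$. As $P\to1/2$, the polynomial tends to $s^3+\nu s^2+\gamma C\nu(\kappa s+1)$, which has right-half-plane roots when $\kappa\nu<1$. Near the power limit, an intermediate TVC bandwidth can therefore be worse than both extremes. The adverse small-signal effect of AC voltage control on the DVC is known [9].

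## IV. Ride-Through Limits under Various Faults

Table I collects the results for model (1).

**Table I. Worst cases and exact limits**

| Disturbance | Tunings allowed | Grid | Worst case | Limit |
|---|---|---|---|---|
| Loading step | given $\kappa>0$, all ratios | SCR > 2 | $\omega_{\rm pll}\gg\omega_{\rm dvc}$ | ROA boundary of (2) |
| Loading step | all gains | SCR > 2 | $\omega_{\rm pll}\gg\omega_{\rm dvc}$, $\kappa\to0$ | equal-area condition (7) |
| Angle-increasing jump | given $\kappa\ge2$, all ratios | 2 < SCR ≤ 3 | $\omega_{\rm dvc}\gg\omega_{\rm pll}$ | $\arccos(2/{\rm SCR})$ |

*Phase jumps.* The test system of [6] has $X_g=0.47$ pu and $\kappa=2$, so (10) gives about $19.9^\circ$. In model (1), no choice of the two bandwidths lowers this value. The loss of stability reported in [6] for a $25^\circ$ jump with a slow PLL is consistent with it. Within the range of Theorem 2, a $25^\circ$ jump is survived at all bandwidth ratios exactly when ${\rm SCR}\ge2/\cos25^\circ\approx2.21$.

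*Loading steps.* For the same system, (7) shows that a step to 1 pu is survived with all gains exactly when the initial power is at least about 0.835 pu. In general,

$$
F(C)=\tfrac13(1-S)(1-2S-2S^2),
$$

which is positive for ${\rm SCR}\ge2.94$. Since $F(i_0)\le0$, every loading step that leaves such an SCR is survived with all gains, including a start from zero power.

*Cleared faults.* Lemma 1(b) gives a sufficient test on the state at the clearing instant, valid at every bandwidth ratio.

## V. Conclusions

For a GFL inverter with a first-order PLL and a PI DVC, the separated-bandwidth models determine the exact worst case over all bandwidth ratios for the two disturbances studied. The fast-PLL model does so for loading steps at any SCR > 2. The fast-DVC model does so for angle-increasing phase jumps when 2 < SCR ≤ 3 and the DVC is at least critically damped by design. Their limits can thus be used as guarantees even when the two loops have equal speed.

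The results are analytical and have not been tested experimentally here. They do not cover limiters, grid resistance, reactive current, angle-decreasing jumps, or PLLs with a large integral gain. With TVC, checking only the separated limits can miss an instability.

## Appendix A: Inequalities Used in Theorem 2

For $1/3\le P<1/2$,

$$
0.356<S<0.708,\qquad C+S>1.29,\qquad \frac C{C+S}<0.724,\qquad C^2-S^2<0.746 .
$$

### A. Bandwidth range $a\kappa\ge8S/5$

Since $\kappa\ge2$, it suffices to show

$$
c+0.8\,SC\tan\chi\ge1\qquad\text{for }\delta_s\le\delta\le\delta_u. \tag{A1}
$$

This is equivalent to $(1-c)(c+S)\le0.8\,SC(C+u)$. Put $\tau=(1-c)/(1-S)\in[0,1]$ and $\eta=(1-S)/(1+S)$. The left side equals $C^2\tau(1-\eta\tau)$. Moreover $u^2=(1-c)(1+c)\ge\tau C^2$, so $u\ge\tau C$. It is therefore enough that

$$
\eta\tau^2-(1-0.8S)\tau+0.8S\ge0 .
$$

The negative of the discriminant is $3.2S\eta-(1-0.8S)^2$. It is concave in $S$, and positive at $S=0.356$ and at $S=0.708$. This proves (A1).

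### B. Bandwidth range $a\kappa\le8S/5$

Here $a\le0.8S$ and $D/\ell=A/a\ge1+2.5/S$. Put $q=\lambda_0^2/S+A\lambda_0$ and $q_0=\kappa\lambda_0<q$. Equation (13) reads $\lambda_0(1+q)=ak_u(1+q_0)$. Hence

$$
\lambda_0<ak_u\le0.8(C^2-S^2)<0.6 .
$$

*First two claims of (14).* We have

$$
A\lambda_0<(a\kappa+a^2)k_u\le(1.6+0.64S)(C^2-S^2)<2 .
$$

Next,

$$
\frac{1+q}{1+q_0}=1+\frac{\lambda_0(\lambda_0/S+a)}{1+\kappa\lambda_0}<1+\frac{0.6}{2.2}(1.69+0.57)<1.62 .
$$

Therefore

$$
\frac1b=\frac{1+q}{1+q_0}\cdot\frac{S}{2(C+S)}<0.63\,S<\frac{2\delta_s}3 .
$$

*Positivity of $N$.* Where $\rho=0$ and $\delta>\delta_s$, we have $N=-ad>0$. Assume now that $\rho>0$ and $y\ne0$, and put $\bar\rho=(1+\rho)/2$.

From $y=2\cos\chi\sin(\phi/2)$ and the formula for $k$,

$$
r:=\frac{D(k-k_u)}{k_uy}=\frac{2S\tan\chi+C\sec^2\chi}{2(C+S)} .
$$

For $y<0$ we have $\chi<\delta_u$, so

$$
r<0.724+\frac{0.362}{S^2}<\frac12+\frac{1.25}S\le\frac D{2\ell}.
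$$

For $0<\phi\le1/b$ we have $\cos\chi\ge\sin(2\delta_s/3)\ge2S/3$, so

$$
r<1.163+\frac{0.815}{S^2}<1+\frac{2.5}S\le\frac D\ell .
$$

The middle inequalities follow on multiplying by $S$ and using $0.356<S<0.708$. In both cases they give

$$
d=ky<k_u\bar\rho\,y. \tag{A2}
$$

Next, write $M=\int_C^u(\lambda^2/c+A\lambda)\,du$. On the interval of integration, $\rho$ is affine in $u$ and has mean $\bar\rho$. For $y<0$ we have $\rho\le1$ and $c\ge S$ there, so $M/y\le q\bar\rho$. For $y>0$ all three inequalities are reversed. In both cases

$$
M\ge q\bar\rho\,y. \tag{A3}
$$

Combining (A2), (A3) and (13),

$$
N>\lambda_0y\Big[\rho(1+q\bar\rho)-\bar\rho\,\frac{(1+q)(1+q_0\rho)}{1+q_0}\Big]
=\lambda_0\,y\,(\rho-1)\Big[\frac12+\bar\rho\,\frac{q-q_0}{1+q_0}\Big]>0,
$$

because $\rho-1$ has the sign of $y$.

## Appendix B: Proof of Theorem 3

Let $x=(\delta-\delta_s,\,i-S,\,w)$, and first regard $n$ in $\dot\delta=a(e+n)$ as an external input. Consider the following property.

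**(R)** There are constants $n_0,K>0$ such that, for every continuous input with $|n|\le n_0$, the solution satisfies $|\delta|<\pi/2$, $|x|\le K$ and $\limsup|x|\le K\limsup|n|$.

*Property (R), with constants independent of $a$, implies the theorem.* By (17), $\xi=\varepsilon_1(\delta-\bar\delta)$, where $\dot{\bar\delta}=\varepsilon_1a(\delta-\bar\delta)$ and $\bar\delta(0)=\delta(0)$. Thus $\bar\delta$ is an average of past values of $\delta$. Also $|e|\le2|x|$.

As long as $|n|\le n_0$, (R) therefore gives $|n|\le K'\varepsilon_0$, with $K'$ independent of $a$. For small $\varepsilon_0$, the bound $n_0$ is never reached. In the same way, $\limsup|n|\le K'\varepsilon_0\limsup|x|$. Hence $x\to0$ once $KK'\varepsilon_0<1$.

Since $[0,\infty]$ is compact, it remains to prove (R), with common constants, for all $a$ near each $a_*\in[0,\infty]$.

*Case $0<a_*<\infty$.* The characteristic polynomial of (1) at the SEP is

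$$
s^3+(a+\kappa)Cs^2+\big[C+a\kappa(C^2-S^2)\big]s+a(C^2-S^2),
$$

which is Hurwitz. By the proofs of Theorems 1 and 2, the solution with $a=a_*$ and $n=0$ converges to the SEP with $\sup|\delta|<\pi/2$. Continuous dependence on a finite interval, followed by a local quadratic Lyapunov function, gives (R).

*Cases $a_*=\infty$ and $a_*=0$.* Choose slow and fast variables as follows.

- For $a_*=\infty$, put $\mu=1/a$, $x_1=(i-S,w)$ and $x_2=\delta-\arcsin i$.
- For $a_*=0$, use the time $at$, and put $\mu=a$, $x_1=\delta-\delta_s$ and $x_2=(m,w)$.

In both cases the origin of the reduced model $\dot x_1=f(x_1)$, which is (2) or (3), is exponentially stable and attracts $x_1(0)$. Take a compact neighborhood of the closure of the reduced orbit, inside the domain of $f$. Below, $\beta$ and $K_1$ denote positive constants independent of $\mu$ and $n$. While $x_1$ is in this neighborhood and $x_2$ is in a fixed bounded set, for small $\mu$ and $n_0$,

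$$
\dot x_1=f(x_1)+O(|x_2|+|n|),\qquad \mu\dot R_2\le-\beta R_2+K_1(|n|+\mu|x_1|), \tag{B1}
$$

where $R_2$ is comparable to $|x_2|$.

In the first case, $R_2=|x_2|$. Here $|i|+|n|<1$ keeps $|\delta|<\pi/2$, and $(i-u)x_2$ is at most a negative multiple of $x_2^2$. In the second case, $R_2^2$ is a quadratic Lyapunov function, depending smoothly on $\delta$, for $\dot m=-c(\kappa m+w)$, $\dot w=m$. The estimate then follows from (8).

Inequality (B1) gives $R_2\le R_2(0)\exp(-\beta t/\mu)+O(n_0+\mu)$, so $x_2$ stays bounded. By Gronwall's inequality, $x_1$ follows the reduced solution with error $O(n_0+\mu)$ on any fixed interval. It thus enters a small sublevel set of a quadratic Lyapunov function $R_1^2$ of the reduced model, on which

$$
\dot R_1\le-\beta R_1+K_1(R_2+|n|).
$$

For small $\mu$ and $n_0$ it stays there. Taking upper limits in this inequality and in (B1) gives (R) for small $\mu$. ∎
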